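\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MS}{\mathrm{MS}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Both}{\mathrm{Both}}

\title{Solving Mahjong Solitaire boards with peeking\\ for prescribed stack forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
De Bondt proved that Mahjong Solitaire with peeking is NP-complete for isolated
stacks of the two forms $aab$ and $abb$. We study the same problem for an
arbitrary set of allowed forms, of any heights, in which no group occurs more
than twice. Apart from $64$ sets, we classify them all: the problem is in P if
the set lies in one of four explicit classes, and NP-complete otherwise. The
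sets which we leave open contain $abca$ and have no form of height above four.

In particular, the classification is complete up to height three, where the one
form $abc$ already gives NP-completeness. Two of the four easy classes are solved
greedily, and the other two by a criterion on arc-disjoint paths.
\end{abstract}

\noindent
A Mahjong Solitaire \emph{board} consists of tiles which come in groups of
exactly four. In this article, the number of groups is arbitrary and the tiles
are arranged in isolated stacks, so that no tile is blocked from the side. The
rules then reduce to the following.
\begin{itemize}
\item A \emph{match} is a pair of tiles of one group, each on top of its stack.
\item A move removes a match. The board is \emph{solvable} if some sequence of
moves removes all tiles.
\end{itemize}
Peeking is allowed throughout, which means that the player knows every tile.

We write a stack as a word, from top to bottom. Its \emph{form} is this word up
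to renaming of the letters, where different letters stand for different groups.
A letter which occurs once in a stack is a \emph{single}, and one which occurs
twice is a \emph{double}. A group is removed in two moves, so a stack with three
tiles of one group makes the board unsolvable. For that reason, \emph{all forms
below consist of singles and doubles only}. For a set $F$ of forms, $\MS(F)$ is
the problem to decide whether a given board, all of whose stacks have a form in
$F$, is solvable.

\section{Motivation}

De Bondt \cite{bondt} showed that boards with stacks of height at most two are
always solvable, and that two particular forms of height three make the game
NP-complete. Such a restricted statement is a convenient start for other
reductions: in \cite{shisen}, he derives from it that Shisen-Sho with five rows
is NP-complete. Hoogeboom, Kosters, van Rijn and Vis \cite{ncl} gave another
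NP-completeness proof for Mahjong Solitaire, by constraint logic, for layouts in
which tiles also block each other from the side. We know of no later work on the
forms of the stacks.

This leaves the question which forms are responsible for the hardness. Height
alone does not answer it, since there are easy forms of every height. Neither
does repetition of tiles within a stack, on which the reduction in \cite{bondt}
is built, since $abc$ turns out to be hard. We answer the question for all sets
of forms, except for $64$ sets which involve $abca$.

\section{Complexity results}

Without peeking, Mahjong Solitaire on general layouts is PSPACE-hard, by Condon,
Feigenbaum, Lund and Shor \cite{nopeek}. With peeking, it is NP-complete, by
Eppstein \cite{peek}. We use the following two known results, of which the first
is the one that we extend.

\begin{theorem}[M. de Bondt, {\cite[Theorem 3]{bondt}}] \label{old}
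$\MS(\{aab,abb\})$ is NP-complete.
\end{theorem}

\begin{theorem}[D. Bokal, G. Fijav\v{z}, M. Juvan, P. M. Kayll, and B. Mohar,
\cite{bokal}] \label{dichromatic}
It is NP-complete to decide whether the vertices of a digraph can be partitioned
into two sets which both induce an acyclic subdigraph.
\end{theorem}

\noindent
Let $T$ be the set of all forms which have no single below the top position, and
put
\begin{align*}
K &= \{a,\ aa,\ ab,\ aba,\ abab,\ abba,\ abb\}, \\
E &= \{a,\ aa,\ ab,\ aba,\ abab,\ abba,\ abca\}.
\end{align*}
A star denotes turning upside down. So in $T^*$ all singles lie on the ground,
and $K^*$ is $K$ with $aab$ instead of $abb$. Our main result is as follows.

\begin{theorem} \label{main}
Let $F$ be a set of forms.
\begin{itemize}
\item[(i)] If $F$ is contained in one of $T$, $T^*$, $K$, $K^*$, then $\MS(F)$ is
in P.
\item[(ii)] If $F$ is contained in none of $T$, $T^*$, $K$, $K^*$, $E$, then
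$\MS(F)$ is NP-complete. For infinite $F$, this already holds for a finite subset.
\end{itemize}
\end{theorem}

\noindent
Since $E \setminus \{abca\} \subseteq K$, the only sets which are not covered are
the $64$ sets with $abca \in F \subseteq E$. We do not know their complexity.

Part (i) is proved in section \ref{algorithm}. Both parts are phrased in terms of
the times at which the tiles are removed.

\begin{definition}
A \emph{schedule} assigns a real time to every tile, such that times increase
strictly down each stack, and each group splits into two pairs of tiles with
equal times.

A set $F$ \emph{simulates} a form $u$ if the tiles of $u$, together with some
complete new groups, can be arranged in stacks with forms in $F$ in such a way
that the following holds. Times for the tiles of $u$ can be extended to the new
groups, obeying the above conditions for all stacks and all new groups, if and
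only if they increase along $u$.
\end{definition}

\noindent
A board is solvable if and only if it has a schedule, since we can play the pairs
in order of time. Negating all times shows that turning all stacks upside down
does not affect solvability. If $F$ simulates $u$, then $\MS(F \cup \{u\})$
reduces to $\MS(F)$ by substitution, with fresh new groups for each stack.

In inequalities, we identify a tile with its time. If a group $g$ has a double,
then we call its upper tile \emph{opening} and its lower tile \emph{closing}, and
write $g^- < g^+$ for their times. These two tiles cannot be paired, a fact on
which \cite{bondt} relies as well. So the other two tiles of $g$ have the times
$g^-$ and $g^+$, in some order.

\begin{proof}[Proof of theorem \ref{main} (ii)]
Membership in NP is clear. Let $G$ be the set of forms which arise from those of
$F$ by deleting all occurrences of zero or more letters. As $F \not\subseteq T$,
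some form of $F$ has a single, so $a \in G$. We prove hardness in five steps.
\begin{itemize}

\item \emph{Step 1: we may use the forms of $G$.} \\
Take a board over a fixed finite subset of $G$. Extend each stack to a form of
$F$ with fresh groups, and add the missing tiles of these groups as stacks of
height one. This is a simulation, since those tiles can be given any time.

To get rid of stacks of height one, fix a form $uxv \in F$ with a single $x$, and
take four disjoint copies of the board. Replace the four copies $x_1,\ldots,x_4$
of each stack of height one by stacks $u_ix_iv_i$ of the form $uxv$. Here, each
other single of $uxv$ gets one fresh group for all four stacks. Each double gets
one fresh group for stacks $1$ and $2$, and another for stacks $3$ and $4$. The
words $u_i$ can be removed at the start and the words $v_i$ at the end.
Conversely, a schedule of the new board restricts to one of the old board.

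So it suffices to prove hardness for a finite subset of $G$. Like $F$, the set
$G$ is contained in none of the five classes.

\item \emph{Step 2: the form $abc$.} \\
We claim that the five stacks
$$
gpq \qquad hpq \qquad hpq \qquad qph \qquad hgz
$$
simulate $ggz$. The $q$ of stack $4$ is paired with the $q$ of one of the first
three stacks, so the $p$ of that stack is earlier than the $p$ of stack $4$. Thus
the latter belongs to the later pair of $p$. It follows that the $h$ of stack $4$
is later than the top tiles of the first three stacks, and can only be paired
with the $h$ of stack $5$. So the first $g$ is earlier than the second, which is
earlier than $z$.

Conversely, play $h$ in stacks $2,3$ before the first $g$. Between both
$g$-tiles, play $p$ in stacks $1,2$, then $q$ in $1,4$, then $p$ in $3,4$, then
$q$ in $2,3$, and finally $h$ in $4,5$. This proves the claim.

Upside down, the same stacks simulate $abb$. So $\MS(\{abc\})$ is NP-hard by
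theorem \ref{old}. From now on, we may assume that $abc \notin G$, and that $G$
does not contain both $aab$ and $abb$. By symmetry, we assume $aab \notin G$.

\item \emph{Step 3: the form $aabb$.} \\
Some form of $G$ has a single below the top. Keeping only this single and the top
letter, we see that $ab \in G$ or $aba \in G$. Let $\Out(h,z)$ be the stack $hzh$
if $aba \in G$, and the two stacks $hz$ and $h$ otherwise. If $h$ has a double
elsewhere, then $\Out(h,z)$ enforces $h^- < z$, and it allows all times with
$h^- < z < h^+$.

If $aabb \in G$, then $gghh$ and $\Out(h,z)$ together simulate $ggz$. Upside
down, they simulate $abb$ with the same forms, and theorem \ref{old} applies.
So assume $aabb \notin G$. As $aab \notin G$ too, every form of $G$ has all first
occurrences of letters above all second occurrences.

\item \emph{Step 4: the form $abb$.} \\
Suppose that $abb \in G$. Apart from $aab$ and $aabb$, all forms with at most two
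letters are in $K$. So $G$ has a form $w$ with exactly three letters, and $w$
starts with three distinct letters $l_1l_2l_3$. Take a stack of this form, and
define tiles $y_1,y_2,y_3$ as follows. If $l_i$ is a single, then $y_i$ is that
tile. If $l_i$ is a double, then add the stack $y_il_il_i$ in case $i \le 2$, and
$\Out(l_3,y_3)$ in case $i=3$. All closing tiles can be played last.

If $l_2$ is a single, then the resulting condition is exactly $y_1<y_2<y_3$. So
$abc$ is simulated, and step 2 applies.

If $l_2$ is a double, then the condition is exactly $y_1,y_2<y_3$. Moreover,
$y_1$ and $y_2$ are in different stacks, so we can give them the same letter $h$
without changing any form. Write $z$ for $y_3$ and call the result $\Both(h,z)$.
If $h$ has a double elsewhere, then $\Both(h,z)$ says exactly that $h^+<z$.

Now if $w$ has a second double, then $G$ contains $abab$ or $abba$. The stack
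$ghgh$ or $hggh$, together with $\Both(h,z)$, simulates $ggz$, and theorem
\ref{old} applies. Otherwise $w = abcb$. The stack $xhyh$, together with
$\Both(h,z)$, simulates $xyz$, and step 2 applies.

\item \emph{Step 5: the remaining sets.} \\
Now none of $aab$, $abb$, $aabb$, $abc$ is in $G$. So every form of $G$ consists
of its opening tiles, followed by at most two singles, followed by its closing
tiles. Such a form is in $E$ if it has at most two letters or at most one double.
As $G \not\subseteq E$, there is a form in $G$ with exactly three letters, of
which at least two are doubles. Theorem \ref{layered} below completes the proof.
\qedhere

\end{itemize}
\end{proof}

\begin{corollary}
Let $F$ be a set of forms of height at most three. Then $\MS(F)$ is NP-complete
if $abc \in F$ or $\{aab,abb\} \subseteq F$, and in P otherwise.
\end{corollary}

\begin{proof}
In the first case, $F$ lies in none of the five classes. In the second case, it
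lies in $K$ or in $K^*$.
\end{proof}

\begin{corollary}
Let $w \ne abca$ be a form. Then $\MS(\{w\})$ is NP-complete if $w$ has at least
three letters and, in addition, has at least two singles or a single which is
neither on top nor on the ground. Otherwise, $\MS(\{w\})$ is in P.
\end{corollary}

\begin{proof}
A form with at most two letters is in $K \cup K^* \cup T$. A form $w \neq abca$
with more letters is not in $K \cup K^* \cup E$, and the condition on its singles
says that $w \notin T \cup T^*$.
\end{proof}

\noindent
For the forms of step 5, we use another reduction. The opening times will order
one acyclic set of a digraph, and the closing times will order the other.

\begin{theorem} \label{layered}
Let $w$ be $abcab$, $abcba$, or $abc$ followed by a permutation of $abc$. Let $G$
be a set of forms which is closed under deleting letters, and which contains $w$
and at least one of $ab$ and $aba$. Then $\MS(G)$ is NP-hard, already for the
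forms of $G$ with at most three letters.
\end{theorem}

\begin{proof}
We reduce from the problem of theorem \ref{dichromatic}. A digraph $D$ has the
required partition if and only if there are reals $P_v,Q_v,R_v,S_v$ such that
\begin{equation} \label{system}
\begin{aligned}
&Q_u<P_v \ \mbox{ and } \ S_u<R_v && \mbox{for every arc } uv, \\
&P_v<Q_v \ \mbox{ or } \ R_v<S_v && \mbox{for every vertex } v.
\end{aligned}
\end{equation}
Indeed, given a solution, $P$ increases along the arcs within
$X=\{v : P_v<Q_v\}$, and $R$ increases along the arcs within its complement.
Conversely, given a partition with a class $X$, put $P_v=2i$ and $Q_v=2i+1$ for
the $i$-th vertex of $X$ in a topological order. Outside $X$, take $P_v$ very
large and $Q_v$ very small. Define $R$ and $S$ likewise from the other class.
Notice that $(P,Q)$ and $(R,S)$ can be translated independently.

We build the board from \emph{parts}. A part is a collection of stacks in which
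each group has four tiles or two. Groups with two tiles are \emph{ports}. In a
schedule of a part, each group $g$ has two times $g^-<g^+$, each given to half of
its tiles, and times increase down the stacks. We connect two parts by
identifying a port of one with a port of the other. Every group of the final
board will have a double. Hence a schedule of the board is the same as a family
of schedules of the parts which agree at the ports.

Times are \emph{split} if $g^-<0<g^+$ for all $g$. In a split schedule, we may
move the negative times in any way which preserves their order and sign, and
independently the positive times. Call $w$ \emph{nested} if it is $abcba$ or
$abccba$.
\begin{itemize}

\item \emph{Step 1: forks and joins.} \\
We need two parts with ports $a,c,d$, all doubles, which have a split schedule.
The \emph{fork} has entry $a$ and exits $c,d$, and enforces $a^-<c^-,d^-$. The
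\emph{join} has entries $a,c$ and exit $d$, and enforces $a^-,c^-<d^-$.

If $w$ has three doubles, then one stack of the form $w$ which starts with $acd$
serves as both. Otherwise, we take the following stacks.
$$
\begin{array}{c|c|c}
w & \mbox{fork} & \mbox{join} \\ \hline
abcab & abxab \quad bcxbc \quad xdxd & abxab \quad cbxcb \quad xdxd \\
abcba & abxba \quad bcxcb \quad xddx & abxba \quad cbxbc \quad xddx
\end{array}
$$
Both single $x$-tiles are later than $b^-$, so $b^-<x^-<d^-$, and the required
inequalities follow. For a split schedule, give the time $x^-$ to the $x$ of the
first stack. Open the groups in the order $a,b,c,x,d$ for the fork, and
$a,c,b,x,d$ for the join. For $w=abcab$, close them in the same order with $x,d$
moved to the front. For $w=abcba$, close them in the reverse order.

If $w$ is nested, then in every schedule of a fork or join, each exit also closes
before each entry. For $abccba$ this is clear, and for $abcba$ it follows from
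$d^+<x^+<b^+$.

\item \emph{Step 2: links.} \\
We distinguish three cases. In each, we define a relation $a \prec b$ and a
\emph{link} from $a$ to $b$. This is a part with ports $a$ and $b$ which enforces
$a \prec b$, and for which all split port times with $a \prec b$ extend to a
schedule.
\begin{itemize}
\item[(A)] $aba \notin G$. Then $ab \in G$. Let $a \prec b$ mean $a^-<b^-$ and
$a^+<b^+$. The link consists of two stacks $ab$.

\item[(B)] $aba \in G$ and $w$ is nested. Let $a \prec b$ mean $a^-<b^-$ and
$b^+<a^+$. The link is the stack $abba$.

\item[(C)] $aba \in G$ and $w$ is not nested. Then $abab \in G$. Let $a \prec b$
mean just $a^-<b^-$. The link consists of a fork with ports $a,c,d$ and fresh
inner groups, and the stacks
$$
cece \qquad dfdf \qquad ebe \qquad fbf.
$$
Both $b$-tiles are later than $a^-$. Conversely, compress a split schedule of the
fork around the given $a^-$ and $a^+$, open $e$ and $f$ just before $b^-$, and
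close them last.
\end{itemize}
Links will only be connected to ports which are doubles.

\item \emph{Step 3: networks.} \\
Take two disjoint sets of group names, and a set $Z$ of pairs $(q,p)$ with $q$ in
the first and $p$ in the second. We construct a part $N(Z)$ which has these names
as ports, all of them doubles.

For each $q$, take a chain of forks, with a link from an exit of each to the
entry of the next, and let $q$ be the first entry. For each $p$, take a similar
chain of joins whose last exit is $p$. For each $(q,p) \in Z$, add a link from an
unused exit in the chain of $q$ to an unused entry in the chain of $p$, taking the
chains long enough for this. Complete each remaining unused port by two stacks of
height one.

For all $(q,p) \in Z$, the part $N(Z)$ enforces $q^-<p^-$, and in case (B) also
$p^+<q^+$. Conversely, all split port times with $q \prec p$ for all
$(q,p) \in Z$ extend to a schedule. To see this, take a split schedule of each
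fork in the chain of $q$. Compress its negative times into a tiny interval near
$q^-$, and its positive times into a tiny interval near $q^+$, such that $q$ gets
its prescribed times. Take the intervals of consecutive forks disjoint, and
ordered as $\prec$ requires. Treat the joins in the same way. If all intervals
are near enough, then every link gets port times which satisfy $\prec$.

The reverse of $w$ satisfies the same hypotheses, and is nested if and only if
$w$ is. So we can carry out the construction for the reversed forms and reversed
pairs, and turn the result upside down. This gives a part $N^*(Z)$ which enforces
$s^+<r^+$ for all $(s,r) \in Z$. In case (A), it allows all split port times with
$s \prec r$ for these pairs. In case (C), it allows all those with $s^+<r^+$. In
the same way, case (C) has a \emph{closing link} from $a$ to $b$, which expresses
just $a^+<b^+$.

\item \emph{Step 4: the board in case (A).} \\
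Take $N(Z)$ and $N^*(Z')$, where $Z$ consists of the pairs $(q_u,p_v)$ for all
arcs $uv$ and $(q_v,m_v)$ for all vertices $v$, and $Z'$ consists likewise of the
pairs $(s_u,r_v)$ and $(n_v,r_v)$. For each $v$, add the following stacks, where
we omit the index.
$$
pq \qquad rq \qquad rs \qquad mn \qquad p \qquad s \qquad m \qquad n
$$
Every schedule has $q^-<m^-<n^+<r^+$. If the $q$ below $p$ has time $q^-$, then
$p^-<q^-$. Otherwise the $q$ below $r$ has time $q^-$, so that this $r$ has time
$r^-$. The other $r$ then gives $r^+<s^+$. Hence $(P,Q,R,S)=(p^-,q^-,r^+,s^+)$
solves \eqref{system}.

Conversely, take these four times from a solution with $P,Q<0<R,S$. Take $m^-<0$
and $n^+>0$ close to zero. For a large $L$, put
$$
q^+=L, \qquad p^+=m^+=2L, \qquad r^-=-L, \qquad s^-=n^-=-2L.
$$
These times extend to both networks. Give $mn$ the times $m^-n^+$. Give the first
three stacks the times $p^-q^-$, $r^+q^+$, $r^-s^+$ if $P_v<Q_v$, and $p^-q^+$,
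$r^-q^-$, $r^+s^+$ otherwise. The stacks of height one take the remaining times.

\item \emph{Step 5: the board in case (B).} \\
Take $N(Z)$ for the pairs $(q_u,p_v)$ with $uv$ an arc, and add the stacks
$p_vq_vp_v$ and $q_v$ for each $v$. The middle tile has time $q_v^-$ or $q_v^+$,
so $p_v^-<q_v^-$ or $q_v^+<p_v^+$. For split times, this condition is also
sufficient. Hence $(P,Q,R,S)=(p^-,q^-,-p^+,-q^+)$ turns a schedule into a
solution of \eqref{system}, and a solution in negative numbers into a schedule.

\item \emph{Step 6: the board in case (C).} \\
We first make a \emph{selector}. This is a part with ports $p,q,r,s$, all
doubles, which enforces that $p^-<q^-$ or $r^+<s^+$. Furthermore, it has a first
split schedule with $s^+<r^+$ and a second one with $q^-<p^-$.

If $w$ has three doubles, take two stacks of the form $w$, and the stacks $tgt$
and $g$. The first stack has letters $p,t,s$, named such that $p$ opens first and
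$t$ closes before $s$. The second has letters $g,r,q$, named such that $q$ opens
last and $r$ closes before $g$. Depending on the time of the $g$ in $tgt$, we get
$p^-<t^-<g^-<q^-$ or $r^+<g^+<t^+<s^+$. For the first schedule, give that tile the
time $g^-$, and let the first stack precede the second among the negative times
as well as among the positive times. For the second schedule, give it the time
$g^+$, and let the second stack precede the first in both.

If $w=abcab$, take the stacks
$$
psgps \qquad gqhgq \qquad rhgrh \qquad h.
$$
If the $g$ of the first stack has time $g^-$, then $p^-<g^-<q^-$. Otherwise, the
$g$ of the third stack has time $g^-$, so $h^-<g^-$. Then the $h$ of the second
stack has time $h^+$, and $r^+<h^+<g^+<s^+$. For the first schedule, give the three
middle tiles the times $g^-,h^-,g^+$, and both open and close in the order
$p,s,g,q,r,h$. For the second, use the times $g^+,h^+,g^-$ and the order
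$r,h,g,q,p,s$.

Now take $N(Z)$ and $N^*(Z')$ for the pairs $(q_u,p_v)$ and $(s_u,r_v)$
respectively, with $uv$ an arc. For each $v$, add a selector, links from $p_v$ to
$p$ and from $q$ to $q_v$, and closing links from $r_v$ to $r$ and from $s$ to
$s_v$. In every schedule, $(p_v^-,q_v^-,r_v^+,s_v^+)$ solves \eqref{system}.

Conversely, take these times from a solution with $P,Q<0<R,S$, and take arbitrary
split values for the other times of these ports. They extend to both networks.
If $P_v<Q_v$, use the first schedule of the selector. Compress its negative times
into the interval $(P_v,Q_v)$. Since $s^+<r^+$, we can spread its positive times
such that $s^+<S_v$ and $R_v<r^+$. Then all four links can be scheduled. If
$R_v<S_v$, use the second schedule in the symmetric way.

\end{itemize}
In each case, the board is built in polynomial time, and it is solvable if and
only if \eqref{system} has a solution.
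\end{proof}

\section{Polynomial algorithms} \label{algorithm}

We now prove theorem \ref{main} (i). By symmetry, it suffices to treat $T^*$ and
$K$.

For $T^*$, a greedy algorithm works. Call a match \emph{safe}, unless it consists
of the two singles of a group which has a double. Here, singles and doubles refer
to the initial board. A solution uses safe matches only. We play safe matches as
long as there are any, and claim that this preserves solvability.

This is clear for the last two tiles of a group. Otherwise, take a schedule of
the current position, in which the group has times $t \le t'$. Give the time $t$
to the chosen match and $t'$ to the other two tiles. The chosen tiles may become
earlier, since nothing lies on them. Each of the other two is either a single,
which lies on the ground and may become later, or a closing tile, which had time
$t'$ already. So we obtain a schedule in which the chosen match is a pair, and we
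can delete this pair.

The rest of this section is about $K$. We view a board as a system of strict
inequalities between tiles, and simplify it in three stages without affecting the
existence of a schedule. After that, we give a criterion for the result.

\subsection{Groups with two doubles}

Call a group \emph{rigid} if it consists of two doubles. Its pairing is forced,
so we identify its two opening tiles, and also its two closing tiles. A stack has
at most two letters, so the rigid groups connect the stacks into paths and
cycles. A cycle is a board on its own, with all pairs forced. We test whether its
inequalities are acyclic, reject if they are not, and discard it otherwise.

Along a path, each stack shares only a chain $g^-<g^+$ with the preceding ones.
So the inequalities of a path generate a partial order. We keep only its
restriction to the tiles of non-rigid groups, and call this a \emph{piece}.
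Nothing is lost, because a strictly increasing real function on a subset of a
finite partial order extends to the whole order.

A piece consists of at most two \emph{ends}, each a single or a double. The
following property holds for all forms of $K$, and is inherited by the pieces.
\begin{equation} \label{closing}
\mbox{A closing tile precedes closing tiles only.}
\end{equation}

\subsection{Enclosed singles}

By \eqref{closing}, a single $x$ with both a predecessor and a successor lies in
a piece $g^-<x<g^+$. We say that $g$ \emph{encloses} $x$. Any other single is a
\emph{top} if it has no predecessor, and a \emph{bottom} otherwise. If a top is
later than a bottom of the same group, then we can exchange their times. So we
may always assume that this does not happen.

Suppose that $g$ encloses $x$, and that neither single of $g$ is enclosed. If one
of them is a top, then we drop the inequality $g^-<x$. Indeed, in a schedule for
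the other inequalities, we may assume that the opening tile of $g$ is paired with
a top. This pair has no predecessors, and can be moved to the start. If both
singles of $g$ are bottoms, then we drop $x<g^+$, since the closing pair of $g$
can be moved to the end. In both cases, $x$ is no longer enclosed.

Repeat this as long as possible. Afterwards, every enclosing group has an
enclosed single, and there are as many enclosing groups as enclosed singles. So
the enclosing groups form cycles $g_1,\ldots,g_k$, with indices modulo $k$, in
which $g_{i-1}$ encloses one single $x_i$ of $g_i$, and the other single $y_i$ is
not enclosed. If $k=1$, then we reject, since $x_1$ must have time $g_1^-$ or
$g_1^+$.

If $k \ge 2$, then we delete the groups of the cycle. To justify this, we extend
a schedule of the other groups. Take a nonempty proper subset $J$ of the indices.
Give $y_i$ the time $g_i^-$ if $i \in J$, and $g_i^+$ otherwise. If all $g_i$ open
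before any of them closes, then the enclosures only require
$$
g_{i-1}^-<g_i^- \quad (i \notin J), \qquad g_i^+<g_{i-1}^+ \quad (i \in J).
$$
Neither family goes all the way round, so they can be met. All other inequalities
on these groups involve some $y_i$. If all $y_i$ are tops, then we put the whole
cycle at the start, and if all are bottoms, at the end. Otherwise, we let $J$
consist of the indices of the tops, and put the opening times at the start and
the closing times at the end.

\subsection{Gates}

Now all singles are tops or bottoms. Besides $g^-<g^+$, a piece with a single $x$
is given by at most one inequality, which is of the type $x<y$, $x<g^-$, $x<g^+$
or $g^-<x$. We turn this inequality into an \emph{arc}, directed from the earlier
to the later tile, with a time of its own strictly between both. A top without
successor gets an outgoing arc too, which leads nowhere. So each top has one
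outgoing arc, and each bottom has one incoming arc.

Two groups whose doubles form a piece make up a \emph{cluster}, and every other
group is a cluster by itself. Given the times of the arcs, the clusters can be
scheduled independently. We compute the condition which each of them imposes on
the arcs. For a group $g$, let $I_g$ and $O_g$ be the sets of incoming and
outgoing arcs of its singles.

Suppose that $g$ has four singles. If $|I_g|$ is even, then we pair tops with tops
and bottoms with bottoms, and there is no condition. Otherwise, one mixed pair is
necessary and sufficient, and the condition is $\min I_g<\max O_g$.

If $g$ has a double, then its singles amount to the following bounds.
$$
\begin{array}{lll}
\mbox{two bottoms (type BB):} & \min I_g<g^-, & \max I_g<g^+, \\
\mbox{one of each (type TB):} & g^-<\min O_g, & \max I_g<g^+, \\
\mbox{two tops (type TT):} & g^-<\min O_g, & g^+<\max O_g.
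\end{array}
$$
The doubles of a cluster can be given times if and only if each lower bound of a
tile is smaller than each upper bound of that tile and of its successors.

For a cluster of one group, a condition can only come from an arc $e$ at the
double itself, and there is at most one such arc. The bound $e<g^-$ gives
$e<\min O_g$ for the types TB and TT. The bound $e<g^+$ gives $e<\max O_g$ for
type TT. The bound $g^-<e$ gives $\min I_g<e$ for type BB. The other combinations
give nothing.

For a cluster of two groups $g,h$, property \eqref{closing} leaves the following
possible conditions, up to exchanging $g$ and $h$. Types (BB,\,TB) can give
$\min I_g<\min O_h$. Types (TB,\,TT) can give $\max I_g<\max O_h$, where
$|I_g|=1$. Types (BB,\,TT) can give some of
$$
\min I_g<\min O_h, \qquad \max I_g<\max O_h, \qquad \min I_g<\max O_h,
$$
of which the third follows from either of the others.

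\begin{definition}
A \emph{gate} has a nonempty set $I$ of input arcs and a nonempty set $O$ of
output arcs, and is of one of three kinds.
\begin{itemize}
\item A \emph{min-gate} requires $\min I<\min O$.
\item A \emph{max-gate} has $|I|=|O|=2$ and requires $\max I<\max O$.
\item A \emph{switch} has $|I|=|O|$ and requires that some bijection maps each
input to a later output.
\end{itemize}
A \emph{circuit} is a finite set of gates in which each arc is an input of at
most one gate and an output of at most one gate, possibly the same. It is
\emph{feasible} if its arcs can be given times which satisfy all gates.
\end{definition}

\noindent
For $|I|=|O|=2$, the conditions $\min I<\min O$ and $\max I<\max O$ together form
a switch. The condition $\min I<\max O$ is expressed by two gates: a min-gate from
$I$ to a new arc $e$, and a switch with outputs $O$, whose inputs are $e$ and
$|O|-1$ new arcs which come from no gate. This covers all conditions found above.
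So in polynomial time, we have either rejected the board, or obtained a circuit
which is feasible if and only if the board is solvable.

\subsection{A feasibility criterion}

We view a circuit as a digraph on its gates. A strong component is \emph{closed}
if every input of each of its gates is an output of one of its gates.

\begin{theorem} \label{criterion}
A circuit is feasible if and only if every closed component contains a min-gate
$f$ and a max-gate $v$ with two arc-disjoint paths from $f$ to $v$.
\end{theorem}

\noindent
This condition can be tested with one flow computation for each pair $f,v$. So
theorem \ref{criterion} completes the proof of theorem \ref{main} (i).

Without max-gates, the theorem is in essence the known reachability criterion for
opening chests with single-use keys, from the contest problem \cite{treasure}.
Like that criterion, the next lemma adapts the classical way of splicing cycles
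into an Euler tour. What we need in addition is that the splicing keeps connected
arcs together.

Let $H$ be a set of gates. A \emph{root} is an input of a gate of $H$ which is
not an output of a gate of $H$. A \emph{parent map} assigns to each output of a
gate of $H$ an input of the same gate, bijectively unless the gate is a min-gate.
Its \emph{classes} are the components of the undirected graph which joins each
arc to its parent. A class contains either one root or one cycle of the map. If
there are no cycles, then we can make each arc later than its parent, whatever
the times of the roots are. This satisfies all gates of $H$.

\begin{lemma} \label{splice}
Suppose that every output of a gate of $H$ can be reached from a root by a
directed walk through $H$. Then for every parent map, there is one without cycles
such that arcs of the same class remain in the same class.
\end{lemma}

\begin{proof}
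Take a shortest walk $e_0,\ldots,e_k$ from a root to an arc on any cycle, and
call this cycle $C$. Then $k \ge 1$, and $e_{k-1}$ is on no cycle. Let $d \in C$
be the parent of $e_k$. Make $e_{k-1}$ the parent of $e_k$ instead. If the gate is
not a min-gate, then $e_{k-1}$ had one child $e'$, which is not in $C$, and we
make $d$ the parent of $e'$.

The arcs $e_k$ and $d$ are still connected through $C$. Hence $e'$ and $e_{k-1}$
are still connected, through $d$ and $e_k$. So no class is split. If $e_{k-1}$ was
not in the class of $C$, then the number of classes has decreased. Otherwise, the
old chain of parents from $e_{k-1}$ leads to $e_k$. It avoids $e'$, because
$e_{k-1}$ was on no cycle. So $e_{k-1}$ is now on a cycle, and the minimal value
of $k$ has decreased. Thus repeating the operation ends with a map without
cycles.
\end{proof}

\begin{proof}[Proof of theorem \ref{criterion}]
Assume the condition first. We give times to the outputs of the strong components
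$H$ in topological order. If $H$ is not closed, then it has a root, and lemma
\ref{splice} gives a parent map without cycles.

If $H$ is closed, then we apply the lemma to $H \setminus \{v\}$. Its roots are
outputs of $v$, and the hypothesis holds because $H$ is strongly connected. Start
with a parent map which follows the two paths from $f$ to $v$, and which gives
their first arcs the same parent. Such a map exists, since the paths are
arc-disjoint and $f$ is a min-gate. The lemma yields a map without cycles in which
both inputs of $v$ descend from one output of $v$. Put the class of this output
before all other classes, and before the other output of $v$. Then $v$ is
satisfied as well.

Conversely, take feasible times and a closed component $H$. At each min-gate of
$H$, choose one earliest input as the parent of all outputs. At each switch,
choose earlier parents bijectively. Outputs of max-gates get no parent. Times
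decrease along parents and $H$ is closed. So from each input $t$ of a gate of $H$,
the parents lead back along a trail to an output $\rho(t)$ of a max-gate of $H$.
In particular, $H$ has a max-gate.

Take a minimal nonempty set $V$ of max-gates of $H$ such that $\rho$ maps the
inputs of $V$ to outputs of $V$. There are $2|V|$ of each. A latest output of $V$
is later than all inputs of $V$, so it is not in the image. Hence two different
inputs of $V$ have the same image. Neither of their trails extends the other,
since an input of a max-gate has no children. So the trails part at an arc with
two children, that is, at a min-gate $f$.

Let $\Gamma$ be the digraph formed by the trails of all inputs of $V$, where each
switch is split into one vertex for each pair of a parent and its child. By the
minimality of $V$, the digraph $\Gamma$ is strongly connected. Only its max-gates
have more than one incoming arc. Take simple cycles $C_1$ and $C_2$ of $\Gamma$
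through two different outputs of $f$. Both use the only arc of $\Gamma$ which
enters $f$, and this is not a loop. So they have another vertex in common. Follow
$C_2$ from $f$ to the first such vertex $v$, and follow $C_1$ from $f$ to $v$ as
well. These two paths are arc-disjoint, so $v$ has two incoming arcs and is a
max-gate. In the circuit, they are arc-disjoint trails from $f$ to $v$, which
contain the required paths.
\end{proof}

\end{document}
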